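# When is the angle condition necessary for error bounds in vector optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a continuous linear map between Banach spaces over a closed convex set. We assume that the range of the map meets the interior of the ordering cone and that weakly efficient solutions exist. Liu, Ng and Yang obtained error bounds for merit functions from the weak domination property and a uniform angle condition on normal cones. We prove converses to their theorem, without assuming weak domination. The error bound and the angle condition are equivalent for all feasible sets if and only if the induced cone in the decision space is uniformly smooth; otherwise there is a compact counterexample. We also find the optimal relation between the two constants. For an arbitrary solid ordering cone and a fixed feasible set, the equivalence holds for all compact objective maps outside a σ-porous set, hence for almost all objective maps in finite dimensions.

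**Keywords** Weakly efficient solution · Merit function · Error bound · Uniformly smooth cone · Porous set

**Mathematics Subject Classification** 90C29 · 90C31 · 90C48 · 49K40

## 1 Introduction

Let $X$ and $Y$ be real Banach spaces, let $F:X\to Y$ be linear and continuous, and let $C\ne Y$ be a closed convex cone in $Y$. This paper concerns the problem

$$\min\nolimits_C F(x)\quad\text{s.t. } x\in A,\tag{1.1}$$

where $A\subset X$ is nonempty, closed and convex, and

$$F(X)\cap\operatorname{int}C\neq\emptyset.\tag{1.2}$$

We write $E(A)$ for the set of weakly efficient solutions, that is, of points $x\in A$ with $F(x)\notin F(A)+\operatorname{int}C$, and we suppose it to be nonempty. Put $K:=F^{-1}(C)$ and $\widehat A:=X\setminus(A+\operatorname{int}K)$.

Liu, Ng and Yang [11] called a merit function regular if it lies between two positive multiples of the distance function $d_{\widehat A}$ on $A$. Their function $\theta(x)=-\inf_{a\in A}\Delta_C(F(x)-F(a))$, built from the oriented distance $\Delta_C$, is an example. A regular merit function has an error bound exactly when, for some $\kappa>0$,

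$$\kappa\, d(x,E(A))\le d_{\widehat A}(x)\qquad\forall x\in A.\tag{1.3}$$

This is also equivalent to linear regularity of $\{A,\widehat A\}$ [11, Theorem 4]. The main error bound result of that paper, [11, Theorem 5], derives (1.3) from the weak domination property of $F(A)$ and the *angle condition*: for some $\gamma>0$,

$$d(-p,N_A(x))\ge\gamma\qquad\text{for all }x\in A\setminus E(A)\text{ and all }p\in K^+\text{ with }\|p\|=1.\tag{1.4}$$

Here $K^+$ is the dual cone of $K$ and $N_A(x)$ is the normal cone.

Let us recall some related work. Error bounds are known for linear and piecewise linear problems [2,17,18] and under strong convexity [4,14]. For problem (1.1) itself, Han [7] recently gave a list of equivalent forms of (1.3), among them descent and global slope conditions, and a sufficient condition in terms of directional derivatives. For a *convex* residual function, first-order conditions at the non-solutions are necessary as well as sufficient [1,8,12], and their stability is well understood [9]. The function $\theta$, however, is concave [7]. Likewise, normal cone conditions characterize local linear regularity of two convex sets in finite dimensions [10], but $\widehat A$ is the complement of a convex set. For semialgebraic sets, transversality under almost all translations is proved in [3]. These results do not decide when (1.4) is necessary for (1.3), and we know of no earlier answer.

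We give three results on this question. Theorem 1 computes, for every $K$, the supremum of the error bound constants of feasible sets whose angle constant is below a given level. Theorem 2 shows that (1.3) and (1.4) are equivalent for all $A$ if and only if $K$ is uniformly smooth, and that compact sets $A$ suffice to test this. Since Pareto cones are rarely smooth, we then turn to arbitrary cones. Theorem 3 shows that, for fixed $A$ and $C$ and all compact maps $F$ outside a σ-porous set, (1.3) and (1.4) are equivalent to each other and to local constancy of the solution set as a function of $F$. Here $A$ need not be bounded, polyhedral or semialgebraic. None of the three results assumes the weak domination property, which in fact follows from (1.4).

## 2 Notations and preliminary results

The closed ball with center $x$ and radius $r$ is denoted by $B(x,r)$, and $B_X$ is the closed unit ball of $X$. For a cone $P$, $S(P)$ is the set of its unit vectors. We call $A$ *admissible* if it is closed and convex and $E(A)\ne\emptyset$. For $x\in A$ let

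$$h_x(p):=\sup_{a\in A}\langle p,x-a\rangle\in[0,+\infty],\qquad p\in X^*.$$

This function is sublinear and weak$^*$ lower semicontinuous, and its zero set is $-N_A(x)$. If $e\in A$ and $z\in-N_A(e)$, then

$$h_x(z)=\langle z,x-e\rangle.\tag{2.1}$$

The following facts are (4.4), (4.5), Theorem 1 and (5.11) of [11].

**Lemma 1** *One has $\operatorname{int}K=F^{-1}(\operatorname{int}C)$ and $K^+=F^*(C^+)$. Moreover:*

(i) *$E(A)=A\cap\widehat A$, and $x\in A$ belongs to $E(A)$ if and only if $-N_A(x)$ meets $S(K^+)$.*

(ii) *If $A$ is admissible, then $d_{\widehat A}(x)=\inf_{p\in S(K^+)}h_x(p)$ for all $x\in A$.*

In Sects. 2–5 the map $F$ is fixed. Choose $k_0$ with $k_0+B_X\subset K$ and put $M:=\|k_0\|$. Since $K\neq X$, we have $M\ge1$, and

$$\|p\|\le\langle p,k_0\rangle\le M\|p\|\qquad\forall p\in K^+.\tag{2.2}$$

Thus $Q:=\{p\in K^+:\langle p,k_0\rangle=1\}$ is a weak$^*$ compact convex base of $K^+$, and $1/M\le\|p\|\le1$ on $Q$. For $y\in X^*$ define

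$$\alpha(y):=\inf\{\|p-ty\|:p\in S(K^+),\ t\ge0\}.$$

In particular $\alpha(0)=1$. For an admissible $A$, the best constants in (1.3) and (1.4) are

$$\kappa(A):=\inf_{x\in A\setminus E(A)}\frac{d_{\widehat A}(x)}{d(x,E(A))},\qquad \gamma(A):=\inf_{x\in A\setminus E(A)}\ \inf_{y\in-N_A(x)}\alpha(y).$$

We set both equal to $1$ if $A=E(A)$. They always lie in $[0,1]$.

The next lemma is Ekeland's principle [5] followed by the sum rule for convex subdifferentials [16].

**Lemma 2** *Let $f:X\to\mathbb R$ be continuous, convex and bounded below on $A$. For every $x\in A$ and $\lambda>0$ there are $e\in A$ and $p\in\partial f(e)$ such that*

$$f(e)+\lambda\|x-e\|\le f(x)\quad\text{and}\quad d(-p,N_A(e))\le\lambda.$$

## 3 Angle condition and weak domination property

The set $F(A)$ has the weak domination property (WDP) if for each $x\in A$ there is $e\in E(A)$ with $x-e\in K$. We begin by removing this hypothesis from [11, Theorem 5]. The argument is a standard use of Ekeland's principle, as in [1,12].

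**Proposition 1** *If $A$ is admissible, then $\gamma(A)\le\kappa(A)$. If in addition $\gamma(A)>0$, then $F(A)$ has the WDP.*

*Proof* Let $0<\lambda<\gamma(A)$ and $x\in A$. Take $p\in S(K^+)$ with $h_x(p)<+\infty$, and apply Lemma 2 to $f=p$. The resulting point $e$ lies in $E(A)$, because $d(-p,N_A(e))<\gamma(A)$. Hence

$$\lambda\, d(x,E(A))\le\langle p,x-e\rangle\le h_x(p).$$

By Lemma 1(ii), $\lambda\le\kappa(A)$. This proves the first assertion.

Next let $f(a):=\max_{q\in Q}\langle q,a-x\rangle$. By Lemma 1(i) some element of $Q$ is bounded below on $A$, and hence so is $f$. Lemma 2, with $\lambda/M$ in place of $\lambda$, gives $e\in A$ and $q\in\partial f(e)\subset Q$ such that $f(e)\le0$ and $d(-q/\|q\|,N_A(e))\le\lambda$. Thus $x-e\in K$ and $e\in E(A)$. □

*Remark 1* The existence of an error bound in Proposition 1 can also be deduced from [7]. By [7, Theorem 3.3], $\theta(x)=\min_v\sup_{a\in A}\langle F^*v,x-a\rangle$, where $v$ ranges over the weak$^*$ closed convex hull of $S(C^+)$. On this set $\|F^*v\|\ge\mu$ for some $\mu>0$, by (1.2). If $v$ is optimal at $x\in A\setminus E(A)$, then $\theta'(x;d)\le\langle F^*v,d\rangle$ for all $d$. So (1.4) and polarity between $N_A(x)$ and the tangent cone $T_A(x)$ give

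$$\inf\{\theta'(x;d):d\in T_A(x),\ \|d\|=1\}\le-\mu\gamma.$$

This is the sufficient condition of [7, Theorem 6.3]. Consequently, whenever we prove below that (1.4) is necessary for an error bound, Han's condition is necessary too.

The converse of Proposition 1 needs some restriction. With two objectives, no condition that depends only on the family of normal cones at non-solutions can characterize (1.3).

*Example 1* Let $X=\mathbb R^3$ be Euclidean, $F(x)=(x_1,x_2)$, $C=\mathbb R^2_+$, and

$$A_s:=\{x:x_1\ge x_3^2,\ 0\le x_2\le x_1+s\},\qquad s=0,1.$$

Since $0\in A_s\subset K$, we have $d_{\widehat{A_s}}(x)=\min\{x_1,x_2\}$ on $A_s$. For $x\in A_0$ this minimum is $x_2$, and $(x_1,0,x_3)\in E(A_0)$. Hence $\kappa(A_0)=1$. At $x=(t^2,\frac12,t)\in A_1$, where $0<t\le\frac12$, the minimum is $t^2$, while $d(x,E(A_1))\ge t$. Hence $\kappa(A_1)=0$.

The map $x\mapsto(x_1,x_2(x_1+1)/x_1,x_3)$ is a bijection from $A_0\setminus E(A_0)$ onto $A_1\setminus E(A_1)$. It preserves the active constraints and their gradients, and therefore the normal cones. In particular $\gamma(A_0)=\gamma(A_1)=0$ by Proposition 1.

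## 4 Error bound constants

We now bound $\kappa(A)$ from above in terms of $\gamma(A)$. For $y\in X^*\setminus K^+$ and $z\in S(K^+)$ put

$$\omega(y,z):=\inf\left\{\frac{d(z,\mathbb R_+y)}{\|z+ty\|}:t\ge0,\ z+ty\in K^+\setminus\{0\}\right\}.\tag{4.1}$$

This number is unchanged by positive scaling of $y$, and $\omega(y,z)\le d(z,\mathbb R_+y)\le1$. Its supremum over $z$ measures how much of $K^+$ is visible from $y$. For balls, a similar quantity occurs in Rolewicz's description of uniform convexity by drops [13].

**Proposition 2** *Let $A$ be admissible, $x\in A\setminus E(A)$ and $0\ne y\in-N_A(x)$. Then $y\notin K^+$ and*

$$d_{\widehat A}(x)\le d(x,E(A))\sup_{z\in S(K^+)}\omega(y,z).$$

*Proof* By Lemma 1(i), $y\notin K^+$. Let $e\in E(A)$ and choose $z\in S(K^+)\cap(-N_A(e))$. Since $\langle y,x-e\rangle\le0$, formula (2.1) gives $h_x(z)\le\langle z-sy,x-e\rangle$ for all $s\ge0$. Therefore

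$$h_x(z)\le d(z,\mathbb R_+y)\|x-e\|.$$

If $t\ge0$ and $z+ty\in K^+\setminus\{0\}$, then Lemma 1(ii) and $h_x(y)=0$ yield

$$\|z+ty\|\,d_{\widehat A}(x)\le h_x(z+ty)\le h_x(z).$$

Thus $d_{\widehat A}(x)\le\omega(y,z)\|x-e\|$. As $e\in E(A)$ was arbitrary, the result follows. □

Intersections of two half-spaces show that this estimate cannot be improved.

**Proposition 3** *Let $y\notin K^+$ and $z\in S(K^+)$. The set*

$$W:=\{x\in X:\langle y,x\rangle\ge0,\ \langle z,x\rangle\ge-1\}$$

*is admissible, $\gamma(W)\le\alpha(y)$, and $\kappa(W)\ge\omega(y,z)$.*

*Proof* Put $r:=d(z,\mathbb R_+y)$; then $r>0$. Let $0<r'<r$. Separating $z+r'B_{X^*}$ from $\mathbb R_+y$ in the weak$^*$ topology, we find $v\in X$ with

$$\langle z,v\rangle=1,\qquad\langle y,v\rangle\le0,\qquad\|v\|\le1/r'.$$

Let $x\in W$ and $s:=\langle z,x\rangle+1$. The point $x-sv$ belongs to $W$ and minimizes $z$ there, so it lies in $E(W)$. Hence $W$ is admissible and, letting $r'\to r$,

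$$d(x,E(W))\le s/r.\tag{4.2}$$

Let $p\in S(K^+)$ be bounded below on $W$. By Farkas' lemma $p$ is a nonnegative combination of $y$ and $z$. Since $y\notin K^+$, it has the form $p=(z+ty)/\|z+ty\|$ with $t\ge0$.

If $y$ and $z$ are independent, choose $a\in W$ with $\langle y,a\rangle=0$ and $\langle z,a\rangle=-1$. If they are dependent, then $p=z$ because $K^+$ is pointed, and we take $t=0$ and $a=x-sv$. In both cases (4.1) and (4.2) give

$$h_x(p)\ge\langle p,x-a\rangle\ge\frac{s}{\|z+ty\|}\ge\omega(y,z)\,d(x,E(W)).$$

By Lemma 1(ii), $\kappa(W)\ge\omega(y,z)$.

Finally, $-N_W(0)=\mathbb R_+y$. Hence $0\in W\setminus E(W)$ and $\gamma(W)\le\alpha(y)$. □

In the next statement the supremum of the empty set is $0$.

**Theorem 1** *For $0<\epsilon\le1$ let*

$$\Omega_K(\epsilon):=\sup\{\omega(y,z):y\notin K^+,\ \alpha(y)<\epsilon,\ z\in S(K^+)\}.$$

*Then*

$$\sup\{\kappa(A):A\text{ admissible},\ \gamma(A)<\epsilon\}=\Omega_K(\epsilon).$$

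*The left-hand side is unchanged if $A$ is restricted to intersections of two closed half-spaces.*

*Proof* If $\gamma(A)<\epsilon$, there are $x\in A\setminus E(A)$ and $y\in-N_A(x)$ with $\alpha(y)<\epsilon\le 1$. Then $y\ne0$, and Proposition 2 gives $\kappa(A)\le\Omega_K(\epsilon)$. Proposition 3 gives the reverse inequality and the last assertion. □

*Example 2* Let $X$ be a Hilbert space of dimension at least $3$, let $e$ be a unit vector, and let $K=K^+=\{v:\|v\|\le\sqrt2\langle e,v\rangle\}$ be the second-order cone. We claim that

$$\Omega_K(\epsilon)=\bigl(2\epsilon\sqrt{1-\epsilon^2}\bigr)^{1/2},\qquad0<\epsilon\le1/\sqrt2.\tag{4.3}$$

A unit vector $y\notin K$ with $\alpha(y)<1/\sqrt2$ makes an angle $\frac\pi4+\phi$ with $e$, where $0<\phi<\frac\pi4$ and $\alpha(y)=\sin\phi$. Put $a:=\sqrt2\langle e,y\rangle=\cos\phi-\sin\phi$. To prove (4.3) it suffices to show that $\max_z\omega(y,z)=\sqrt{1-a^2}$, since $1-a^2=\sin2\phi$.

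Write $z\in S(K)$ as $v_{\beta_1}$, where $v_\beta:=y\cos\beta+n\sin\beta$, $n\perp y$ is a unit vector, and $0<\beta_1<\pi$. The vectors $z+ty$ with $t\ge0$ are exactly the vectors $(\sin\beta_1/\sin\beta)v_\beta$ with $0<\beta\le\beta_1$. With $b:=\sqrt2\langle e,n\rangle$ and $\tau:=\tan(\beta/2)$, we have

$$v_\beta\in K\iff(1+a)\tau^2-2b\tau+1-a\le0.$$

Let $T:=\sqrt{(1-a)/(1+a)}<1$ and $\tau_1:=\tan(\beta_1/2)$. The two roots have product $T^2$, so the smaller one satisfies $0<\tau_0\le\min\{T,T^2/\tau_1\}$. The function $s(\tau):=2\tau/(1+\tau^2)=\sin\beta$ increases on $[0,1]$, and $s(T)=\sqrt{1-a^2}$.

If $\tau_1\le1$, then $d(z,\mathbb R_+y)=\sin\beta_1$, and so $\omega(y,z)\le s(\tau_0)\le s(T)$. If $\tau_1>1$, then $d(z,\mathbb R_+y)=1$, and

$$\omega(y,z)\le\frac{s(T^2/\tau_1)}{s(\tau_1)}=T^2\,\frac{1+\tau_1^2}{T^4+\tau_1^2}\le s(T^2)\le s(T).$$

Since $\dim X\ge3$, we may choose $n$ with $b=\sqrt{1-a^2}$. Then $T$ is a double root, and the corresponding $z$ satisfies $\omega(y,z)=s(T)$. This proves (4.3).

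It follows that $\frac12\kappa(A)^2\le\gamma(A)\le\kappa(A)$ for every admissible $A$. Both the exponent $2$ and the factor $\frac12$ are optimal.

## 5 Uniformly smooth cones

For $t\ge0$ define

$$\delta_K(t):=\inf\{\tfrac12\langle p+q,k\rangle:p,q\in S(K^+),\ \|p-q\|\ge t,\ k\in S(K)\},$$

with $\inf\emptyset:=1$. The function $\delta_K$ is nondecreasing. We say that $K$ is *uniformly smooth* if $\delta_K(t)>0$ for all $t>0$.

In finite dimensions this means, by compactness, that $K$ has only one supporting hyperplane at each nonzero boundary point. Half-spaces are uniformly smooth. So is the cone $\{(\xi,s)\in Z\times\mathbb R:\|\xi\|\le s\}$ over a uniformly smooth Banach space $Z$, since for this cone the definition amounts to uniform convexity of $Z^*$.

The modulus $\delta_K$ governs the relation between $\gamma$ and $\kappa$.

**Proposition 4** (i) *For every admissible $A$,*

$$\gamma(A)\ge\frac14\min\left\{\kappa(A),\ \delta_K\Bigl(\frac{\kappa(A)}{9M}\Bigr)\right\}.\tag{5.1}$$

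(ii) *If $0<t\le2$ and $2\delta_K(t)<\epsilon\le t/12$, there is an admissible $A$ with $\gamma(A)\le\epsilon$ and $\kappa(A)\ge t/9$.*

*Proof* (i) Let $y\notin K^+$, $z\in S(K^+)$ and $\omega:=\omega(y,z)$. We first show that

$$\alpha(y)\ge\tfrac14\min\{\omega,\delta_K(\omega/(8M))\}.\tag{5.2}$$

We may suppose that $\alpha(y)<\omega/4$. Take $\epsilon$ with $\alpha(y)<\epsilon\le\omega/4$. After rescaling $y$, there is $p\in S(K^+)$ with $\|p-y\|<\epsilon$. Put $r:=d(z,\mathbb R_+y)\in[\omega,1]$ and $t:=3r/\omega\ge3$. Then

$$\|z+ty\|\ge\tfrac34t-1>\tfrac13t=r/\omega,$$

so $z+ty\notin K^+$ by (4.1). Choose $k\in S(K)$ with $\langle z+ty,k\rangle<0$. Then $\langle z+tp,k\rangle<t\epsilon$. Since $\frac23t\le\|z+tp\|\le\frac43t$, the functional $q:=(z+tp)/\|z+tp\|\in S(K^+)$ satisfies

$$\langle p,k\rangle<\epsilon,\qquad\langle q,k\rangle<\tfrac32\epsilon,\qquad\|q-p\|\ge\frac{3}{4t}\,d(z,\mathbb Rp).$$

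The norm $\|z-sp\|$ is at least $1/M$ for $s\le0$, by (2.2). It is at least $r-2\epsilon\ge r/2$ for $0\le s\le2$, and at least $1$ for $s\ge2$. Hence $d(z,\mathbb Rp)\ge r/(2M)$ and $\|q-p\|\ge\omega/(8M)$. Therefore $\delta_K(\omega/(8M))<\frac54\epsilon$. Letting $\epsilon\downarrow\alpha(y)$ proves (5.2).

Now suppose $\kappa(A)>0$, and let $x\in A\setminus E(A)$ and $0\neq y\in-N_A(x)$. For each $\kappa'\in[\frac89\kappa(A),\kappa(A))$, Proposition 2 provides $z$ with $\omega(y,z)>\kappa'$. Applying (5.2) and letting $\kappa'\to\kappa(A)$, we see that $\alpha(y)$ is at least the right-hand side of (5.1). The same is true of $\alpha(0)=1$, so (5.1) holds.

(ii) Choose $p,z\in S(K^+)$ and $k\in S(K)$ with $\|p-z\|\ge t$ and $\langle p+z,k\rangle<\epsilon$. Take $f\in X^*$ with $\|f\|=\langle f,k\rangle=1$, and put $y:=p-\epsilon f$. Then $\langle y,k\rangle<0$ and $\langle z+y,k\rangle<0$. Thus $y\notin K^+$, and if $s\ge0$ and $z+sy\in K^+$, then $s<1$ and $\|z+sy\|\le2+\epsilon\le13/6$.

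For $s\ge0$ we have $t\le\|z-sp\|+|s-1|\le2\|z-sp\|$. Hence $\|z-sy\|\ge t/2-3\epsilon\ge t/4$ for $0\le s\le3$. For $s\ge3$ we have $\|z-sy\|\ge3/2\geq t/4$. It follows that $\omega(y,z)\ge3t/26\ge t/9$. Since $\alpha(y)\le\epsilon$, Proposition 3 completes the proof. □

If $K$ is not uniformly smooth, part (ii) gives sets with $\kappa$ bounded below and $\gamma$ arbitrarily small. We need a single set with $\kappa>0$ and $\gamma=0$, so infinitely many such configurations must be placed without interfering with one another. The next lemma does this. It uses the function

$$\rho(x):=\min_{q\in Q}\langle q,x\rangle,$$

which up to signs is the Gerstewitz scalarizing function (see [6]). It is superlinear and $1$-Lipschitz, and $\rho(x+tk_0)=\rho(x)+t$. Moreover $K=\{\rho\ge0\}$ and $\operatorname{int}K=\{\rho>0\}$.

**Lemma 3** *Suppose that $K$ is not uniformly smooth. Then there are a constant $L_0>0$, sequences $b_j\to0$ and $x_j\to0$ in $X$, and sequences $z_j\in Q$ and $\phi_j\in X^*$ such that, with $y_j:=z_j-\phi_j$:*

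(i) *$\langle\phi_j,k_0\rangle=0$ and $\langle\phi_j,b_i\rangle\le\langle\phi_j,b_j\rangle$ for all $i,j$;*

(ii) *$\|x_j-b_j\|\le L_0\,\rho(x_j)$ for all $j$;*

(iii) *$\langle y_j,x_j\rangle<-\langle\phi_j,b_j\rangle$ for all $j$;*

(iv) *$\alpha(y_j)\to0$.*

*Proof* For $p,q\in Q$ the distance between $p/\|p\|$ and $q/\|q\|$ is at most $2M\|p-q\|$. Hence the hypothesis and (2.2) provide $p_n,q_n\in Q$ and $k_n\in S(K)$ with

$$\inf_n\|q_n-p_n\|>0,\qquad\langle p_n,k_n\rangle\to0,\qquad\langle q_n,k_n\rangle\to0.$$

Put $m_n:=q_n-p_n$. Then $\|m_n\|\le2$ and $\langle m_n,k_0\rangle=0$. Fix a free ultrafilter on $\mathbb N$; in this proof "lim" denotes the limit in $n$ along it. Let $m$ be the weak$^*$ limit of $m_n$, and define a linear functional $\Lambda$ on $X^*$ by $\Lambda(f):=\lim\langle f,k_n\rangle$.

We choose two auxiliary functionals $\ell$ and $\ell_0$. If $m\ne0$, we interchange the sequences $p_n$ and $q_n$ if necessary so that $\Lambda(m)\le0$, and put $\ell:=m$, $\ell_0:=0$. If $m=0$, then $X$ is infinite dimensional. We then choose $\ell\ne0$ with $\langle\ell,k_0\rangle=\Lambda(\ell)=0$, and put $\ell_0:=\ell$. In both cases

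$$\ell\neq0,\qquad\Lambda(\ell)\le0,\qquad\Lambda(\ell_0)=\langle\ell_0,k_0\rangle=0,\tag{5.3}$$

and $m+\mu\ell_0$ is a positive multiple of $\ell$ for every $\mu>0$.

Take a bounded sequence $v_n'$ in $X$ with $\langle m_n,v_n'\rangle=3$, and $w\in X$ with $\langle\ell,w\rangle\ge1+\sup_n|\langle\ell,v_n'\rangle|$. Since $\langle m,w\rangle\ge0$, the vectors $v_n:=v_n'+w$ satisfy, for some $L>0$,

$$\|v_n\|\le L,\qquad\langle\ell,v_n\rangle\ge1,\qquad\lim\langle m_n,v_n\rangle\ge3.\tag{5.4}$$

Put $R:=2L+1$. Choose $f_n\in X^*$ with $\|f_n\|=\langle f_n,k_n\rangle=1$, and let $k_n^*:=f_n-\langle f_n,k_0\rangle q_n$. Then

$$\|k_n^*\|\le1+M,\qquad\langle k_n^*,k_0\rangle=0,\qquad\lim\langle k_n^*,k_n\rangle=1.\tag{5.5}$$

We construct the required sequences by induction, with the additional properties

$$\langle\ell,b_j\rangle<0<\langle\phi_j,b_j\rangle.\tag{5.6}$$

Suppose that the terms with index $i<j$ have been defined. Choose $\mu\in(0,1/j)$ with $\mu\|\ell_0\|L<\frac12$. By (5.6), $\langle m+\mu\ell_0,b_i\rangle<0$ for $i<j$. So we can choose $\epsilon\in(0,1/j)$ with

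$$R\epsilon(1+M)L<\tfrac12,\qquad\langle m+\mu\ell_0,b_i\rangle+R\epsilon(1+M)\|b_i\|<0\quad(i<j).$$

Let $g_n:=m_n+\mu\ell_0+R\epsilon k_n^*$. By (5.3)–(5.5), $\langle g_n,k_0\rangle=0$ and

$$\lim\langle g_n,b_i\rangle<0\ \ (i<j),\qquad2<\lim\langle g_n,v_n\rangle<R,$$

$$\lim\langle g_n,k_n\rangle=R\epsilon,\qquad\lim\langle\ell,k_n-\epsilon v_n\rangle\le-\epsilon.$$

We may therefore fix an index $n$ for which

$$\begin{gathered}\langle g_n,b_i\rangle<0\ \ (i<j),\qquad\langle g_n,v_n\rangle>2,\qquad\langle q_n,k_n\rangle<\epsilon,\\ \langle\ell,k_n-\epsilon v_n\rangle<0<\langle g_n,k_n-\epsilon v_n\rangle.\end{gathered}\tag{5.7}$$

Define

$$z_j:=q_n,\qquad\phi_j:=g_n,\qquad b_j:=r(k_n-\epsilon v_n),\qquad x_j:=r(k_n+\epsilon k_0).$$

Here $r>0$ is so small that $\|b_j\|,\|x_j\|\le1/j$ and $\langle\phi_i,b_j\rangle\le\langle\phi_i,b_i\rangle$ for $i<j$; this is possible by (5.6). By (5.7), property (5.6) holds for the index $j$, and the completed sequences satisfy (i).

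Since $\rho(x_j)\ge r\epsilon$ and $\|x_j-b_j\|\le r\epsilon(M+L)$, assertion (ii) holds with $L_0:=M+L$. By (5.7),

$$\langle y_j,x_j\rangle=r\bigl(\langle q_n,k_n\rangle+\epsilon-\langle g_n,k_n\rangle\bigr)<r\bigl(\epsilon\langle g_n,v_n\rangle-\langle g_n,k_n\rangle\bigr)=-\langle\phi_j,b_j\rangle,$$

which is (iii). Finally, $y_j=p_n-\mu\ell_0-R\epsilon k_n^*$ and $\|p_n\|\ge1/M$. Hence

$$\alpha(y_j)\le M\|p_n-y_j\|\le M\bigl(\|\ell_0\|+R(1+M)\bigr)/j,$$

and (iv) follows. □

**Theorem 2** *Assume (1.2). The following statements are equivalent:*

(i) *The cone $K=F^{-1}(C)$ is uniformly smooth.*

(ii) *For every admissible $A$, the error bound (1.3) holds if and only if the angle condition (1.4) holds.*

(iii) *Every nonempty compact convex set $A$ that satisfies (1.3) also satisfies (1.4).*

*Proof* The implication (i)⇒(ii) follows from Propositions 1 and 4(i). Nonempty compact convex sets are admissible by Lemma 1(i), so (ii)⇒(iii).

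Suppose that (i) fails, and take the sequences from Lemma 3. Define $\Pi(x):=x-\rho(x)k_0$. This map is $(1+M)$-Lipschitz, is constant on lines parallel to $k_0$, and satisfies $\rho\circ\Pi=0$. Put

$$D:=\overline{\operatorname{co}}\{b_j:j\ge1\},\qquad A:=\overline{\operatorname{co}}\bigl(\Pi(D)\cup\{x_j:j\ge1\}\bigr).$$

Both sets are compact by Mazur's theorem. We have $0\in A$, and $A\subset K$ by Lemma 3(ii). Hence $A+\operatorname{int}K=\operatorname{int}K$, and so

$$E(A)=\{x\in A:\rho(x)=0\},\qquad\rho(x)\le d_{\widehat A}(x)\quad\forall x\in A.\tag{5.8}$$

Let $Z:=D+\mathbb Rk_0$. The set $\{x:d(x,Z)\le L_0\rho(x)\}$ is closed and convex. It contains $\Pi(D)$ and, by Lemma 3(ii), every $x_j$. It therefore contains $A$. For $x\in A$ and $\xi\in Z$ we have $\Pi(\xi)\in\Pi(D)$ and

$$\|x-\Pi(\xi)\|\le\|x-\Pi(x)\|+\|\Pi(x)-\Pi(\xi)\|\le M\rho(x)+(1+M)\|x-\xi\|.$$

Consequently

$$d(x,\Pi(D))\le\bigl(M+(1+M)L_0\bigr)\rho(x)\qquad\forall x\in A.$$

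Together with (5.8), this shows that $E(A)=\Pi(D)$ and that (1.3) holds.

It remains to show that $\gamma(A)=0$. For $b\in D$, parts (i) and (iii) of Lemma 3 give

$$\langle y_j,\Pi(b)\rangle=\langle z_j,\Pi(b)\rangle-\langle\phi_j,b\rangle\ge-\langle\phi_j,b_j\rangle>\langle y_j,x_j\rangle.$$

Thus $y_j$ attains its minimum over $A$ at a point $a_j\notin E(A)$. Since $y_j\in-N_A(a_j)$, we get $\gamma(A)\le\alpha(y_j)\to0$. Hence (iii) fails. □

Combining Theorem 2 with Proposition 1 gives a full converse of [11, Theorem 5] for uniformly smooth cones.

**Corollary 1** *Let $K$ be uniformly smooth and $A$ admissible. If some regular merit function has an error bound on $A$, then (1.4) holds and $F(A)$ has the WDP.*

**Corollary 2** *Let $Y=\mathbb R^m$ and $C=\mathbb R^m_+$, and assume (1.2). Then (1.3) and (1.4) are equivalent for all admissible $A$ if and only if $\dim X\le2$ or $F$ has rank one.*

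*Proof* In these two cases $K$ is a half-space or a planar sector, so it is uniformly smooth. Suppose that $\dim X\ge3$ and $\operatorname{rank}F\ge2$. If $\ker F\ne\{0\}$, two distinct elements of $S(K^+)$ vanish at a unit vector of $\ker F\subset K$. If $\ker F=\{0\}$, then $K$ is a pointed polyhedral cone of dimension at least $3$, and an extreme ray of $K$ lies in two facets. In neither case is $K$ uniformly smooth, and Theorem 2 applies. □

## 6 Error bounds for generic objective maps

We now show that, for every ordering cone, failure of the converse is exceptional. Fix a nonempty closed convex set $A\subset X$ and a closed convex cone $C\neq Y$ with nonempty interior. Let $F$ vary in the Banach space $\mathcal L$ of compact linear maps from $X$ to $Y$. If $X$ or $Y$ is finite dimensional, $\mathcal L$ consists of all continuous linear maps. We write $E_F$ for the set of weakly efficient solutions of (1.1), whether or not (1.2) holds.

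A set $\mathcal T\subset\mathcal L$ is *porous* if there are $c,r_0>0$ such that, whenever $F\in\mathcal T$ and $0<r\le r_0$, the ball $B(F,r)$ contains a ball of radius $cr$ disjoint from $\mathcal T$. A countable union of porous sets is *σ-porous*. Such a set is of the first category, and in finite dimensions it has Lebesgue measure zero (see [15]).

Choose $c_0$ with $c_0+B_Y\subset C$, and put

$$\nu:=\|c_0\|\ge1,\qquad\Theta:=\{b\in C^+:\langle b,c_0\rangle=1\}\subset B_{Y^*}.$$

The set $\Theta$ is convex and weak$^*$ compact. For $F\in\mathcal L$, the set $F^*(\Theta)$ is norm compact by Schauder's theorem. For $x\in A$ define

$$\psi_x(F):=\min_{b\in\Theta}h_x(F^*b).$$

Separation of $F(x)$ from $F(A)+\operatorname{int}C$ gives the usual scalarization rule

$$x\in E_F\iff\psi_x(F)=0.\tag{6.1}$$

For $u\in X^*$ let $u\otimes c_0$ denote the map $v\mapsto\langle u,v\rangle c_0$. It has norm $\nu\|u\|$, and $(F+u\otimes c_0)^*b=F^*b+u$ for $b\in\Theta$. For all $F,G\in\mathcal L$ and $x\in A$ there is $u\in X^*$ with

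$$\|u\|\le\|G-F\|,\qquad\psi_x(F+u\otimes c_0)\le\psi_x(G).\tag{6.2}$$

Indeed, one can take $u=(G-F)^*b$, where $b$ attains the minimum in $\psi_x(G)$.

We need two lemmas. The first produces balls on which $\psi_x$ is large.

**Lemma 4** *Let $\lambda\ge1$, $\eta>0$ and $\Gamma:=(2\lambda+3)\nu$. Let $x\in A$ and $F_0,F\in\mathcal L$ satisfy $\psi_x(F_0)=0$ and $\|F-F_0\|\le\eta$. If $0\le s<2\lambda\psi_x(F)$, then $B(F_0,\Gamma\eta)$ contains a ball of radius $\eta$ on which $\psi_x>s$.*

*Proof* The function $\varphi(u):=\psi_x(F+u\otimes c_0)=\min_{b\in\Theta}h_x(F^*b+u)$ is convex. Its sublevel set

$$V:=\{\varphi\le s\}=\{h_x\le s\}-F^*(\Theta)$$

is closed. By (6.2) there is $u_0$ with $\|u_0\|\le\eta$ and $\varphi(u_0)=0$. Put $w:=-(2\lambda-1)u_0$. Since $0=\frac1{2\lambda}w+(1-\frac1{2\lambda})u_0$, convexity gives $\varphi(w)\ge2\lambda\varphi(0)>s$.

Choose a unit functional $\xi\in X^{**}$ with $\langle\xi,w\rangle>\sup_V\xi$, and a unit vector $d\in X^*$ with $\langle\xi,d\rangle\ge\frac12$. For $w':=w+2\eta d$, the ball $B(w',\eta)$ is disjoint from $V$. Applying (6.2) to $F+w'\otimes c_0$, we get $\psi_x(G)>s$ for every $G\in B(F+w'\otimes c_0,\eta)$. Each such $G$ satisfies

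$$\|G-F_0\|\le2\eta+\nu(2\lambda+1)\eta\le\Gamma\eta.\qquad\square$$

For $N\in\mathbb N$ let

$$\mathcal T_N:=\{F\in\mathcal L:\|F\|\le N,\ E_F\ne\emptyset,\ d(x,E_F)\le N\psi_x(F)\ \ \forall x\in A\}.$$

By (2.1) and (6.1), $\psi_x$ is finite on $\mathcal T_N$. The second lemma shows that maps in $\mathcal T_N$ with very different values of $\psi_x$ have well separated scalarizing functionals.

**Lemma 5** *Let $x\in A$ and $F_1,\dots,F_J\in\mathcal T_N$. Suppose that $\psi_x(F_1)>0$ and $\psi_x(F_{j+1})\ge4N^2\psi_x(F_j)$ for $j<J$. Then there are $b_1,\dots,b_J\in\Theta$ with*

$$\|F_j^*b_j-F_i^*b_i\|\ge\frac1{4N}\qquad(i\ne j).$$

*Proof* Put $s_j:=\psi_x(F_j)$. Choose $e_j\in E_{F_j}$ with $\|x-e_j\|\le2Ns_j$. By (6.1) there is $b_j\in\Theta$ such that $z_j:=F_j^*b_j\in-N_A(e_j)$. Since $\|z_j\|\le N$, formula (2.1) gives

$$s_j\le h_x(z_j)=\langle z_j,x-e_j\rangle\le2N^2s_j.$$

For $i<j$ it follows that $\langle z_i,x-e_j\rangle\le h_x(z_i)\le2N^2s_i\le s_j/2$. Hence

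$$s_j/2\le\langle z_j-z_i,x-e_j\rangle\le2Ns_j\|z_j-z_i\|.\qquad\square$$

**Theorem 3** *Let $A$ and $C$ be as above. For a map $F\in\mathcal L$ that satisfies (1.2) and has $E_F\ne\emptyset$, consider the following statements:*

(a) *The error bound (1.3) holds.*

(b) *The angle condition (1.4) holds.*

(c) *$E_G=E_F$ for all $G$ in a neighborhood of $F$ in $\mathcal L$.*

*Then* (c)⇒(b)⇒(a). *The set of those $F$ for which* (a) *holds and* (c) *fails is σ-porous in $\mathcal L$.*

*Proof* The implication (b)⇒(a) is Proposition 1. To prove (c)⇒(b), suppose that $E_G=E_F$ whenever $\|G-F\|<r$. Let $x\in A\setminus E_F$, $y\in-N_A(x)$ and $p\in S(K^+)$. By Lemma 1, $p=F^*b/\|F^*b\|$ for some $b\in\Theta$. Put $u:=\|F^*b\|(y-p)$ and $G:=F+u\otimes c_0$. Then $G^*b=\|F^*b\|y$, so $x\in E_G$ by (6.1). Hence

$$r\le\|G-F\|\le\nu\|F\|\,\|y-p\|,$$

which gives (b).

We turn to the last assertion. Suppose that $F$ satisfies (a). By (1.2), the compact set $F^*(\Theta)$ does not contain $0$. Let $\mu>0$ be its distance from $0$. Lemma 1(ii) gives $\mu\,d_{\widehat A}(x)\le\psi_x(F)$ on $A$. Therefore $F\in\mathcal T_N$ for some $N$.

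Let $\mathcal T_{N,J}$ consist of the maps $F\in\mathcal T_N$ for which (c) fails and $F^*(\Theta)$ does not contain $J$ points with mutual distances at least $1/(8N)$. Since each $F^*(\Theta)$ is compact, the countably many sets $\mathcal T_{N,J}$ cover the exceptional set. It suffices to prove that each of them is porous.

Fix $N$ and $J$, and put $\lambda:=4N^2$ and $\Gamma:=(2\lambda+3)\nu$. Let

$$\bar F\in\mathcal T_{N,J},\qquad0<r\le\frac1{16N},\qquad\eta:=\frac r{2\Gamma^J}.$$

Suppose, for a contradiction, that every ball of radius $\eta$ contained in $B(\bar F,r)$ meets $\mathcal T_N$.

Since (c) fails at $\bar F$, (6.1) provides $x\in A$ and maps $F_0,G_0\in\mathcal L$, one of which is $\bar F$, such that

$$\|G_0-F_0\|\le\eta,\qquad\psi_x(F_0)=0<\psi_x(G_0).$$

Note that $B(F_0,\Gamma^J\eta)\subset B(\bar F,r)$. By Lemma 4 with $F=G_0$ and $s=0$, and by our supposition, there is $F_1\in\mathcal T_N\cap B(F_0,\Gamma\eta)$ with $\psi_x(F_1)>0$.

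Suppose that $j<J$ and that $F_j\in\mathcal T_N\cap B(F_0,\Gamma^j\eta)$ has been found with $\psi_x(F_j)>0$. Apply Lemma 4 with $F=F_j$, $s=\lambda\psi_x(F_j)$, and $\Gamma^j\eta$ in place of $\eta$. The resulting ball lies in $B(\bar F,r)$ and has radius at least $\eta$, so it meets $\mathcal T_N$. We obtain

$$F_{j+1}\in\mathcal T_N\cap B(F_0,\Gamma^{j+1}\eta),\qquad\psi_x(F_{j+1})>\lambda\psi_x(F_j).$$

Lemma 5 applies to $F_1,\dots,F_J$. Since $\|F_j-\bar F\|\le1/(16N)$, the elements $b_j$ it provides satisfy

$$\|\bar F^*b_j-\bar F^*b_i\|\ge\frac1{4N}-\frac2{16N}=\frac1{8N}\qquad(i\ne j).$$

This contradicts $\bar F\in\mathcal T_{N,J}$. Hence $\mathcal T_{N,J}$ is porous, with $c=1/(2\Gamma^J)$ and $r_0=1/(16N)$. □

**Corollary 3** *Let $A\subset\mathbb R^n$ be nonempty, closed and convex, and let $C\ne\mathbb R^m$ be a closed convex cone in $\mathbb R^m$ with nonempty interior. For almost every $m\times n$ matrix $F$ satisfying (1.2) and $E_F\ne\emptyset$, the following are equivalent: $\theta$ has an error bound on $A$; the pair $\{A,\widehat A\}$ is linearly regular; the angle condition holds; the weakly efficient set is unchanged by all sufficiently small perturbations of $F$.*

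*Proof* By [11, Theorems 3 and 4], the first two properties are equivalent to (1.3). Now apply Theorem 3. □

## 7 Conclusion

For problem (1.1) under (1.2), with a nonempty solution set, the angle condition of Liu, Ng and Yang implies both an error bound and the weak domination property. It characterizes error bounds for every feasible set exactly when $F^{-1}(C)$ is uniformly smooth, and the optimal relation between the constants is determined by intersections of two half-spaces. For a fixed feasible set and any solid ordering cone, it characterizes error bounds for all compact objective maps outside a σ-porous set. Example 1 shows that the exceptional set can be nonempty. We do not know whether Theorem 3 extends to noncompact maps.
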